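# Optimal expressibility bounds on gradient magnitudes and a complete criterion for barren plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ansatz that is close to a unitary 2-design has small cost gradients. Holmes, Sharma, Cerezo and Coles made this quantitative by bounding the gradient variance with the Hilbert–Schmidt distance from a 2-design. Here we find the optimal form of their bounds, including the extremal variance as an explicit function of the state and observable distances. We then replace the distance by a decreasing hierarchy of expressibility measures, related to overlaps along cycles of output states. The resulting bounds extend to correlated parameters and have a converse: an ansatz has a barren plateau for all normalized observables if and only if some fixed level of the hierarchy is exponentially small. Each level can be exponentially stronger than the previous one. For a solvable ansatz with $\gamma n$ gates on $n$ qubits, the original bounds fail to detect a barren plateau for $1<\gamma<2.4$, while the hierarchy detects it for every $\gamma>1$.

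## I. Introduction

A variational quantum algorithm tunes the parameters of a quantum circuit, the ansatz, so as to minimize a cost measured on a quantum computer [1]. When little is known about the solution, one would like the ansatz to reach a wide range of unitaries. This freedom has a price. If the randomly initialized circuit forms a 2-design, its cost gradients are exponentially small in the number of qubits, and the landscape is called a barren plateau [2].

Practical ansätze are seldom exact designs. Building on the notion of expressibility of Ref. [3], Holmes, Sharma, Cerezo and Coles [4] bounded the gradient variance of a general layered ansatz by its 2-design value plus a term proportional to its distance from a 2-design. They asked whether these bounds can be tightened, and whether they extend to correlated parameters. They also observed that an inexpressive ansatz can have a flat landscape, so that their bounds have no direct converse.

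Similar estimates have since been obtained for cost values [5], quantum kernels [6] and channel ensembles [7]. Exact variances are known when the circuit forms a design over its dynamical Lie group [8–10], and tight bounds are known for a structured class of Pauli-rotation circuits [11]. Ref. [12] gives attainable bounds in terms of divergences between parameter distributions, and notes that equality conditions for the expressibility bounds are missing. To our knowledge, Ref. [4] still gives the best bounds for a general ansatz in terms of its distance from a 2-design.

Here we strengthen that result in three ways. First, we determine the optimal bounds in terms of the distances used in Ref. [4]. This gains constant factors, and our extremal circuits show that nothing more can be gained from those distances alone. Second, we obtain exponential gains from a hierarchy of smaller expressibility measures. Third, we extend the bounds to correlated parameters and prove that the hierarchy is complete, in the sense that it detects every barren plateau that affects all observables.

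Several of our tools are borrowed. The spectrum of the second moment of a state ensemble was used for quantum kernels in Ref. [13], and controlling eigenvalues by counting cycles is standard for quasirandom graphs [14]. Comparisons between cost and gradient variances appear in Refs. [15–17]. Our converse for bounded observables rests on the noncommutative little Grothendieck inequality of Pisier and Haagerup [18, 19].

## II. Preliminaries

### A. General framework

Let $d=2^n$ and $N=d^2-1$. For an $n$-qubit state $\rho$ and a Hermitian observable $H$, the cost is
$$C(\boldsymbol\theta)=\mathrm{Tr}[H\,U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger], \tag{1}$$
with the layered ansatz
$$U(\boldsymbol\theta)=e^{-i\theta_DV_D}W_D\cdots e^{-i\theta_1V_1}W_1 . \tag{2}$$
The $W_j$ are fixed unitaries and the $V_j$ are Hermitian. Unless stated otherwise, $V_j^2=\mathbb 1$ and the angles are independent and uniform on $[0,2\pi]$. When differentiating with respect to $\theta_k$ we write $U=U_LU_R$, where $U_R$ consists of the first $k$ layers.

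Let $\mathcal H_0$ be the $N$-dimensional real space of traceless Hermitian operators, with inner product $\langle A,B\rangle=\mathrm{Tr}[AB]$. We write $O_0$ for the traceless part of $O$ and $\|\cdot\|_q$ for Schatten norms. We set
$$p=\|\rho_0\|_2^2\le\|\rho\|_2^2,\qquad h=\|H_0\|_2^2\le\|H\|_2^2,$$
and assume $p,h>0$, since otherwise the cost is constant.

### B. Expressibility

For a random unitary $U$ and a Hermitian $O$, Ref. [4] measures expressibility by
$$\varepsilon=\big\|\,\mathbb E\,(UOU^\dagger)^{\otimes2}-\mathbb E_{\rm Haar}(UOU^\dagger)^{\otimes2}\big\|_2 . \tag{3}$$
We denote this distance by $\varepsilon_R$ for the ensemble $U_R\rho U_R^\dagger$, and by $\varepsilon_L$ for the ensemble $U_L^\dagger HU_L$.

Regard $UO_0U^\dagger$ as a random vector in $\mathcal H_0$. Let $\mu$ be its mean, and define its second moment and covariance by
$$T=\mathbb E\,|UO_0U^\dagger\rangle\langle UO_0U^\dagger|,\qquad \Sigma=T-|\mu\rangle\langle\mu| . \tag{4}$$
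For a 2-design, Schur's lemma gives $\mu=0$ and $T=s\mathbb 1$, where $s=\|O_0\|_2^2/N$. The operator in Eq. (3) is therefore an orthogonal sum of two parts. One has the same coefficient matrix as $T-s$, and the other is $(\mathrm{Tr}\,O/d)(\mu\otimes\mathbb 1+\mathbb 1\otimes\mu)$. Hence
$$\varepsilon^2=\|T-s\|_2^2+\tfrac2d(\mathrm{Tr}\,O)^2\|\mu\|_2^2 . \tag{5}$$

For $q\in[2,\infty]$ we define the *level-$q$ expressibility measure*
$$\eta_q=\|(\Sigma-s)_+\|_q , \tag{6}$$
where $(\cdot)_+$ is the positive part. Since $\Sigma\preceq T$, Weyl's monotonicity principle and Eq. (5) give
$$\eta_\infty\le\eta_q\le\eta_2\le\|T-s\|_2\le\varepsilon . \tag{7}$$

We write $T_R,\Sigma_R,\eta_{R,q}$ for the ensemble $U_R\rho U_R^\dagger$. We write $T_L,\Sigma_L,\eta_{L,q}$ for the ensemble
$$\widetilde H=e^{i\theta'V_k}U_L^\dagger HU_Le^{-i\theta'V_k},$$
where $\theta'$ is a fresh uniform angle. The extra rotation averages $T$ over orthogonal conjugations, which cannot increase $\|T-s\|_2$. Thus Eq. (7) holds for this ensemble with $\varepsilon_L$ on the right.

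For states, the measures are related to overlap statistics. Let $\rho_1,\dots,\rho_q$ be independent outputs of the circuit, and put $\Delta_i=\rho_i-\mathbb E\rho_i$ and $\Delta_{q+1}=\Delta_1$. For integer $q$,
$$\|\Sigma\|_q^q=\mathbb E\prod_{i=1}^q\mathrm{Tr}[\Delta_i\Delta_{i+1}] . \tag{8}$$
If the outputs are pure with mean $\mathbb 1/d$, each factor is a fidelity minus $1/d$. The case $q=2$ then gives the usual frame potential up to an additive constant. Larger $q$ uses longer cycles, but still depends only on the second moment of the ansatz. Since $s\le1/(d(d+1))$ for states, for all $q\ge2$ we have
$$d\eta_q\le d\|\Sigma\|_q\le d\eta_q+d^{2/q-1}. \tag{9}$$

### C. Gradient magnitudes and barren plateaus

We say that an ansatz with a given input has a *barren plateau for a class of observables* if $\mathbb E\|\nabla C\|^2\le2^{-\Omega(n)}$ uniformly over that class. When the angles range over full periods, $\mathbb E\,\partial_kC=0$, so second moments of derivatives are variances.

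Let $\mathrm{Var}_R$, $\mathrm{Var}_L$ and $\mathrm{Var}_{R,L}$ be the variances of $\partial_kC$ when $U_R$, $U_L$ or both are replaced by 2-designs. Theorem 1 of Ref. [4] states that
$$\begin{aligned}
\mathrm{Var}\,\partial_kC&\le\mathrm{Var}_R+4\varepsilon_R\|H\|_2^2,\\
\mathrm{Var}\,\partial_kC&\le\mathrm{Var}_L+4\varepsilon_L\|\rho\|_2^2,\\
\mathrm{Var}\,\partial_kC&\le\mathrm{Var}_{R,L}+4\varepsilon_R\varepsilon_L+\tfrac{4d}{N}\big(\varepsilon_R\|H\|_2^2+\varepsilon_L\|\rho\|_2^2\big).
\end{aligned} \tag{10}$$

## III. Main Results

### A. Analytic bounds

It is convenient to introduce the normalized distances $\alpha,\beta$ and the fraction $\nu$ of $\mathcal H_0$ that anticommutes with $V_k$:
$$\alpha=\frac{\sqrt N\varepsilon_R}{p},\qquad\beta=\frac{\sqrt N\varepsilon_L}{h},\qquad\nu=\frac{d^2-(\mathrm{Tr}\,V_k)^2}{2N}.$$
The following is proved in Appendix A.

**Theorem 1.** *For every cost (1), every ansatz (2) and every $q\in[2,\infty]$,*
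$$\mathrm{Var}\,\partial_kC\le\mathrm{Var}_R+2^{2-1/q}\,h\,\eta_{R,q}, \tag{11}$$
$$\mathrm{Var}\,\partial_kC\le\mathrm{Var}_L+2^{2-1/q}\,p\,\eta_{L,q}, \tag{12}$$
$$\mathrm{Var}\,\partial_kC\le\frac{4ph}{N}\,\Phi_\nu(\alpha,\beta), \tag{13}$$
*where*
$$\Phi_\nu(\alpha,\beta)=1+\alpha\beta-\big(\sqrt{1-\nu}-\alpha\sqrt\nu\big)_+\big(\sqrt{1-\nu}-\beta\sqrt\nu\big)_+ .$$
*If $\rho$ is pure, then also*
$$\mathrm{Var}\,\partial_kC\le\mathrm{Var}_R+2h\,\varepsilon_R . \tag{14}$$

Theorem 1 implies all of Eq. (10). By Eq. (7), the case $q=2$ already lowers the constant in the first two lines from $4$ to $2\sqrt2$. Appendix A also shows that Eq. (13) implies
$$\mathrm{Var}\,\partial_kC\le\mathrm{Var}_{R,L}+4\varepsilon_R\varepsilon_L+\tfrac{2}{\sqrt N}(h\varepsilon_R+p\varepsilon_L), \tag{15}$$
whose last term is at most half of the corresponding term in Eq. (10).

*Tightness of the bounds.* The next result, proved in Appendix B, settles how far the bounds can be tightened. Here $X_i,Y_i,Z_i$ are the Pauli operators on qubit $i$.

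**Theorem 2.** *Let $n\ge2$, and consider circuits of Pauli rotations with $V_k=Z_1$.*

1. *There is an instance for which Eqs. (11) and (12) are equalities for all $q$, and $\eta_{R,2}/\varepsilon_R=\eta_{L,2}/\varepsilon_L=\sqrt{1-2/N}$. Hence $2\sqrt2$ is the best dimension-independent coefficient of $h\varepsilon_R$ and of $p\varepsilon_L$.*
2. *The constant $2$ in Eq. (14) is the best dimension-independent constant for pure states.*
3. *For all $\alpha,\beta\in[0,d/2]$ and $\delta>0$, there is an instance with normalized distances at most $\alpha+2/d$ and $\beta+2/d$ for which*
$$\mathrm{Var}\,\partial_kC\ge(1-\delta)\frac{4ph}{N}\Phi_\nu(\alpha,\beta).$$

For a Pauli generator $\nu\to1/2$ as $n\to\infty$, and the extremal variance takes a simple form. In units of $\mathrm{Var}_{R,L}$, it is $(1+\alpha)(1+\beta)$ when $\alpha,\beta\le1$, and $2(1+\alpha\beta)$ otherwise.

*Correlated parameters.* Suppose now that $\theta_j=\phi_{a(j)}$, where $\phi_1,\dots,\phi_M$ are independent and uniform on $[0,2\pi]$. Let $m_a$ be the number of gates driven by $\phi_a$, and write $\partial_a=\partial/\partial\phi_a$.

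The expressibilities of the two halves no longer control the gradient. To see this, take $U=G^\dagger e^{-i\phi Z_1}G$ and $\rho=H=|0\rangle\langle0|$, where $G$ is a parameterized circuit. Then $C=1-(1-y^2)\sin^2\phi$, with $y=\langle0|G^\dagger Z_1G|0\rangle$. As $G$ tends to a 2-design so do both halves. Yet $\mathbb Ey^2\to1/(d+1)$, so $\mathrm{Var}\,\partial_\phi C=\frac12\mathbb E(1-y^2)^2$ is close to $1/2$ for large $n$.

The remedy is to use the expressibility of the whole circuit. From now on, $\Sigma$, $\eta_q$ and $\varepsilon$ without a label $R$ or $L$ refer to the output $U\rho U^\dagger$. We prove the following in Appendix C.

**Theorem 3.** *For any pattern of shared parameters and every $q\in[2,\infty]$,*
$$\mathrm{Var}\,\partial_aC\le4m_a^2\,h\Big(\frac pN+\eta_q\Big). \tag{16}$$
*For each value of $m_a$ there is an instance with equality at $q=\infty$. Conversely, for every ansatz and input there is an observable with*
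$$\sum_a\mathrm{Var}\,\partial_aC\ge4h\,\eta_q^{\,q/(q-1)} . \tag{17}$$

Since $\eta_q\le\varepsilon$, Eq. (16) answers the question about correlations raised in Ref. [4]. The exponents of $\eta_q$ in the upper and lower bounds agree as $q\to\infty$.

*Operator norm reformulation.* Observables are often normalized by $\|H\|_\infty\le1$, which is more restrictive than $\|H\|_2^2\le d$. The difference can matter. A 2-design on half of the qubits, applied to $|0\rangle$, flattens every bounded cost but has $d\eta_\infty\to1$. We handle such cases by weighting the overlaps with a reference state.

For a positive definite density matrix $\sigma$, let $K_\sigma(O)=(\sigma O+O\sigma)/2$. This is a positive definite operator on the space of Hermitian matrices. Extend $\Sigma$ to that space by $\Sigma(\mathbb 1)=0$, and define
$$\chi_q=\inf_\sigma\big\|K_\sigma^{-1/2}\,\Sigma\,K_\sigma^{-1/2}\big\|_q . \tag{18}$$
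For integer $q$, the norm is given by Eq. (8) with factors $\mathrm{Tr}[\Delta_iK_\sigma^{-1}(\Delta_{i+1})]$. The choice $\sigma=\mathbb 1/d$ gives $\chi_q\le d\|\Sigma\|_q$. The following is proved in Appendix D.

**Theorem 4.** *For any distribution of the parameters, let $\Gamma=\max_{\|H\|_\infty\le1}\mathrm{Var}\,C$. Then*
$$\Gamma\le\chi_\infty\le4\Gamma,\qquad\chi_\infty\le\chi_q\le(2d)^{1/q}(8\Gamma)^{1-1/q}. \tag{19}$$
*In the setting of Theorem 3, every observable satisfies*
$$\mathrm{Var}\,\partial_aC\le4m_a^2\,\|H\|_\infty^2\,\chi_q, \tag{20}$$
*and some observable with $\|H\|_\infty\le1$ satisfies $\sum_a\mathrm{Var}\,\partial_aC\ge\chi_\infty$.*

Thus $\chi_\infty$ determines the largest variance of a bounded cost to within a factor of four, for each individual ansatz.

*Characterizing the barren plateau phenomenon.* These two-sided estimates give a criterion that also allows general generators and restricted angle ranges. The proof is in Appendix E.

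**Theorem 5.** *Allow arbitrary Hermitian generators $V_j$ and shared parameters. Let the $\phi_a$ be independent and uniform on intervals of half-length $r_a$. Suppose that $D$ and all $\|V_j\|_\infty$, $r_a$ and $1/r_a$ are bounded by a polynomial in $n$.*

1. *The ansatz has a barren plateau for the class $\|H\|_2^2\le d$ if and only if $d\eta_q\le2^{-\Omega(n)}$ for some integer $q\ge2$ independent of $n$.*
2. *It has a barren plateau for the class $\|H\|_\infty\le1$ if and only if $\chi_q\le2^{-\Omega(n)}$ for some integer $q\ge2$ independent of $n$.*

No assumption is made on the dynamical Lie algebra or on closeness to any design.

### B. A solvable ansatz

To measure the gain from higher levels, take $\rho=|0\rangle\langle0|$ and the commuting circuit
$$U(\boldsymbol\theta)=\prod_{j=1}^{D}e^{-i\theta_jX^{g_j}},\qquad D=\lceil\gamma n\rceil, \tag{21}$$
with independent angles uniform on $[0,2\pi]$. Here $X^g$ is the product of the $X_i$ over the support of $g\in\mathbb F_2^n$. The strings $g_j$ are drawn independently and uniformly, and are then held fixed. Define
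$$\gamma_q=\frac1{1-\log_2(1+2^{1-q})}.$$
These numbers decrease strictly to $1$, with $\gamma_2\approx2.41$, $\gamma_3\approx1.47$ and $\gamma_4\approx1.20$. Appendix F proves the following.

**Theorem 6.** *Fix $\gamma>1$ and $2\le q<\infty$. With probability $1-2^{-\Omega(n)}$ over the strings $g_j$:*

1. *If $\gamma<\gamma_q$, then $d\eta_q\ge2^{\Omega(n)}$.*
2. *If $\gamma>\gamma_q$ and $q>2$, then $d\eta_q\le2^{-\Omega(n)}$.*
3. *If $\gamma<\gamma_2$, then for $k=D$ and every non-identity Pauli observable, all three right-hand sides in Eq. (10) are at least $2^{\Omega(n)}$.*

For example, with $2n$ gates the original bounds on the last derivative grow exponentially. Level $q=3$ shows that all derivatives vanish exponentially, for all observables with $\|H\|_2^2\le d$.

More generally, for $q<q'$ any $\gamma\in(\gamma_{q'},\gamma_q)$ separates the two levels exponentially. No single finite level can therefore serve in Theorem 5(1). Taken together, the levels reach the true threshold $\gamma=1$. Indeed, for $\gamma<1$ the strings are linearly independent with high probability. Some product of $Z$ operators then anticommutes with $X^{g_1}$ alone, and its cost is $\cos2\theta_1$.

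## IV. Discussion

The Hilbert–Schmidt distance from a 2-design adds up deviations over nearly $4^n$ directions in operator space, whereas a cost probes one direction. Theorem 2 shows that these deviations can align with the cost, so that bounds in terms of this distance cannot be improved further in general. Theorem 6 shows that they can also be spread so thinly that the bounds say nothing. The higher levels distinguish these situations, and by Theorem 5 they miss no barren plateau that is common to all observables.

Three limitations remain. Our converse selects a favourable observable, so a particular cost can be flat even when the criterion fails, as in the examples of Ref. [4]. The extremal inputs for Eq. (13) are mixed, and we have not determined the optimal two-variable function for pure inputs. Finally, we make no claim that the measures can be estimated efficiently, since this would in general require resolving exponentially small overlaps.

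# Appendices

## Appendix A: Proof of Theorem 1

Write $V=V_k$, $s_R=p/N$ and $s_L=h/N$. We may assume $V\ne\pm\mathbb 1$, since otherwise $\partial_kC=0$. Then $0<\nu<1$.

### 1. An identity for the variance

On $\mathcal H_0$ define
$$J(O)=\tfrac i2[V,O],\qquad\Pi(O)=\tfrac12(O-VOV).$$
The map $\Pi$ is an orthogonal projection of rank $N\nu$. The map $J$ is antisymmetric with $J^2=-\Pi$, and $e^{i\theta V}Oe^{-i\theta V}=e^{2\theta J}(O)$.

Replacing $\theta_k$ by $\theta_k+\theta'$ does not change the distribution of the derivative. After this replacement,
$$\partial_kC=2\langle U_R\rho_0U_R^\dagger,\,J\widetilde H_0\rangle,$$
and the two arguments are independent. Hence $\mathrm{Var}\,\partial_kC=4\,\mathrm{Tr}[T_RJT_LJ^{\mathsf T}]$.

Both ensembles are invariant under every $e^{2\theta J}$. So $T_R$ and $T_L$ commute with $J$ and $\Pi$, and both means lie in $\ker\Pi$. Therefore
$$\mathrm{Var}\,\partial_kC=4\,\mathrm{Tr}[\Pi T_RT_L]=4\,\mathrm{Tr}[\Pi\Sigma_R\Sigma_L]. \tag{A1}$$
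Replacing second moments by their Haar values gives
$$\mathrm{Var}_R=4s_R\mathrm{Tr}[\Pi\Sigma_L],\qquad\mathrm{Var}_L=4s_L\mathrm{Tr}[\Pi\Sigma_R],\qquad\mathrm{Var}_{R,L}=\frac{4ph\nu}N .$$

### 2. Bounds in Eqs. (11) and (12)

Let $\lambda$ be the largest eigenvalue of $\Sigma_R$ on the range of $\Pi$, with unit eigenvector $v$. Since $\mathrm{Tr}[\Pi\Sigma_L]\le h$, Eq. (A1) gives
$$\mathrm{Var}\,\partial_kC\le4\lambda\,\mathrm{Tr}[\Pi\Sigma_L]\le\mathrm{Var}_R+4h(\lambda-s_R)_+ . \tag{A2}$$
The vector $Jv$ is a unit eigenvector with the same eigenvalue, and it is orthogonal to $v$. Thus $(\lambda-s_R)_+\le2^{-1/q}\eta_{R,q}$, which proves Eq. (11). Exchanging $R$ and $L$ proves Eq. (12).

### 3. Bound in Eq. (14)

Let $F=\mathbb E(U_R\rho U_R^\dagger)^{\otimes2}-\mathbb E_{\rm Haar}(U\rho U^\dagger)^{\otimes2}$ and $Q=v\otimes v+Jv\otimes Jv$. Then
$$\|F\|_2=\varepsilon_R,\qquad\mathrm{Tr}\,Q^2=2,\qquad\mathrm{Tr}[FQ]=2(\lambda-s_R).$$
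Let $S$ swap the two copies. It commutes with $Q$.

Put $b=P_+vP_-$, where $P_\pm=(\mathbb 1\pm V)/2$. Then $v=b+b^\dagger$, $Jv=i(b-b^\dagger)$ and $b^2=0$. It follows that $Q=2(b\otimes b^\dagger+b^\dagger\otimes b)$ and
$$\mathrm{Tr}[Q^2S]=8\,\mathrm{Tr}[bb^\dagger b^\dagger b]=0 .$$
Hence $\|Q(\mathbb 1+S)/2\|_2=1$. For pure $\rho$, the operator $F$ is supported on the symmetric subspace, so Cauchy–Schwarz gives $\mathrm{Tr}[FQ]\le\varepsilon_R$. Inserting $\lambda-s_R\le\varepsilon_R/2$ into Eq. (A2) proves Eq. (14).

### 4. Bounds in Eqs. (13) and (15)

Let $\tau=\mathrm{Tr}/N$, $A=T_R/s_R$ and $B=T_L/s_L$. The operators $A$ and $B$ are positive semidefinite and commute with $\Pi$. By Eqs. (7) and (A1),
$$\tau(A)=\tau(B)=1,\qquad\tau((A-1)^2)\le\alpha^2,\qquad\tau((B-1)^2)\le\beta^2,$$
$$\mathrm{Var}\,\partial_kC=\frac{4ph}N\,\tau(\Pi AB). \tag{A3}$$

Set $\Pi^\perp=1-\Pi$, $x=\sqrt{1-\nu}-\alpha\sqrt\nu$ and $y=\sqrt{1-\nu}-\beta\sqrt\nu$. Since $\tau(\Pi^\perp AB)\ge0$,
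$$\tau(\Pi AB)\le\tau(AB)=1+\tau((A-1)(B-1))\le1+\alpha\beta .$$
This proves Eq. (13) unless $x,y>0$.

Suppose that $x,y>0$. Using $\tau((\Pi-\nu)^2)=\nu(1-\nu)$ and Cauchy–Schwarz,
$$\tau(\Pi^\perp A)=1-\nu-\tau((\Pi-\nu)(A-1))\ge x\sqrt{1-\nu}.$$
A second application gives $\tau(\Pi^\perp A^2)\ge\tau(\Pi^\perp A)^2/(1-\nu)\ge x^2$. Consequently
$$\tau(\Pi A^2)\le1+\alpha^2-x^2=\big(\sqrt\nu+\alpha\sqrt{1-\nu}\big)^2 .$$
The same argument applies to $B$, and so
$$\tau(\Pi AB)\le\big(\sqrt\nu+\alpha\sqrt{1-\nu}\big)\big(\sqrt\nu+\beta\sqrt{1-\nu}\big)=1+\alpha\beta-xy. \tag{A4}$$
This proves Eq. (13).

Eq. (15) follows from $\Phi_\nu\le\nu+(\alpha+\beta)/2+\alpha\beta$. For $x,y>0$, this inequality is obtained by expanding the product in Eq. (A4). If $x\le0$, it holds because $1-\nu\le\alpha\sqrt{\nu(1-\nu)}\le\alpha/2$. The case $y\le0$ is symmetric. ∎

## Appendix B: Proof of Theorem 2

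We will use Haar random unitaries on qubits $2,\dots,n$. Their second moments can be approximated arbitrarily well within the class (2). Indeed, averaging two copies over one uniform Pauli rotation is an orthogonal projection on operators. Cycle through all Pauli strings on these qubits. In finite dimension, the powers of a product of orthogonal projections converge to the projection onto their common range, which here is the Haar average. All quantities below are continuous in the second moments.

Let $\mathcal H_0'$ be the traceless Hermitian operators on qubits $2,\dots,n$. Let $E_0,E_1,E_2,E_3$ be the projections onto
$$\mathbb RZ_1,\qquad\mathrm{span}\{X_1,Y_1\},\qquad\mathrm{span}\{X,Y\}\otimes\mathcal H_0',\qquad\mathrm{span}\{\mathbb 1,Z\}\otimes\mathcal H_0' .$$
Then $\Pi=E_1+E_2$, $\Pi^\perp=E_0+E_3$ and $\mathrm{Tr}\,E_3\ge6$.

**Part 1.** Take $\rho=(\mathbb 1+X_1)/d$, $H=X_1$, $U=e^{-i\theta_2Z_1}e^{-i\theta_1Z_1}$ and $k=1$. The means vanish, $T_R=pE_1/2$ and $T_L=hE_1/2$. Thus $\mathrm{Var}\,\partial_1C=2ph$ and $\mathrm{Var}_R=\mathrm{Var}_L=4ph/N$. Moreover
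$$\frac{\eta_{R,q}}p=\frac{\eta_{L,q}}h=2^{1/q}\Big(\frac12-\frac1N\Big),\qquad\frac{\varepsilon_R}p=\frac{\varepsilon_L}h=\Big(\frac12-\frac1N\Big)^{1/2}.$$
The claims follow by substitution.

**Part 2.** Take the input $|+\rangle|0\cdots0\rangle$, $H=X_1$, $U_L=\mathbb 1$ and $U_R=e^{-i\theta_kZ}\otimes G$, with $G$ Haar random. Then $C=\cos2\theta_k$, so $\mathrm{Var}\,\partial_kC=2$, while $\mathrm{Var}_R=4/(d+1)$.

For pure states, $\varepsilon_R^2$ is the mean squared fidelity of two independent outputs minus its Haar value. Therefore
$$\varepsilon_R^2=\frac38\cdot\frac{2}{(d/2)(d/2+1)}-\frac2{d(d+1)}=\frac{1+o(1)}{d^2}.$$
Since $h=d$, the ratio $(\mathrm{Var}\,\partial_kC-\mathrm{Var}_R)/(h\varepsilon_R)$ tends to $2$.

**Part 3.** We first find $A,B\succeq0$ with $\tau(A)=\tau(B)=1$, $\tau((A-1)^2)=\alpha^2$, $\tau((B-1)^2)=\beta^2$ and $\tau(\Pi AB)=\Phi_\nu(\alpha,\beta)$. Let $x,y$ be as in Appendix A.

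If $x,y>0$, take
$$A=1+\alpha\frac{\Pi-\nu}{\sqrt{\nu(1-\nu)}},\qquad B=1+\beta\frac{\Pi-\nu}{\sqrt{\nu(1-\nu)}}.$$
These are positive and give equality in Eq. (A4).

Otherwise, assume by symmetry that $\beta\ge\alpha$ and $y\le0$. Then $1/\nu\le1+\beta^2\le N/2$, where the second inequality uses $\beta\le d/2$ and $d\ge4$. Along the segment from $\Pi/\nu$ to $NE_1/2$, the value of $\tau(B^2)$ moves continuously from $1/\nu$ to $N/2$. Choose $B$ on this segment with $\tau(B^2)=1+\beta^2$, and set $A=1+(\alpha/\beta)(B-1)\succeq0$. Since $\Pi B=B$, we have $\tau(\Pi AB)=1+\alpha\beta$.

In both cases, each of $A$ and $B$ is scalar on the ranges of $E_1$, $E_2$ and $\Pi^\perp$, and the last scalar lies in $[0,1]$. Remove the weight on $E_0$ and spread it uniformly over $E_3$. This preserves the traces and $\tau(\Pi AB)$. In the norm $\tau((\cdot)^2)^{1/2}$, it changes each operator by at most $\sqrt{7/(6N)}<2/d$. Each operator now has the form
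$$N\sum_{i=1}^3w_i\frac{E_i}{\mathrm{Tr}\,E_i} \tag{B1}$$
for a probability vector $w$.

It remains to realize Eq. (B1). Conjugate
$$O_w=\sqrt{w_1}\,X_1+\sqrt{w_2}\,X_1Z_2+\sqrt{w_3/2}\,(X_2+Z_1Y_2)$$
by $e^{-i\theta Z}\otimes G$, with $\theta$ uniform and $G$ Haar random. The four resulting terms have mean zero and are pairwise uncorrelated:

- Averaging over $\theta$ removes correlations between the first two terms and the last two.
- The first two are uncorrelated because $\mathbb E\,GZ_2G^\dagger=0$.
- The last two are uncorrelated because $\mathbb E\,(GX_2G^\dagger)\otimes(GY_2G^\dagger)=0$, as $X_2$ and $Y_2$ are traceless and orthogonal.

The four terms are isotropic on the ranges of $E_1$, of $E_2$, and on the two halves of the range of $E_3$, respectively. Hence $T/s$ equals Eq. (B1), and $\mu=0$.

Let $w$ and $w'$ be the weights of $A$ and $B$. Take $\rho=\mathbb 1/d+cO_w$ with $c>0$ small, and $H=O_{w'}$. Let $U_R$ and $U_L$ be independent copies of the random unitary above, with the $Z_1$ rotation last in $U_R$. By Eq. (5), the normalized distances are strictly less than $\alpha+2/d$ and $\beta+2/d$. By Eq. (A3), the variance is $4ph\Phi_\nu(\alpha,\beta)/N$. Approximating the Haar unitaries by Pauli rotations completes the proof. ∎

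## Appendix C: Proof of Theorem 3

We use the standard Fourier expansion of the cost (see, e.g., Ref. [17]). Each gate contributes the frequencies $0,\pm2$, so
$$C=\sum_{\boldsymbol l\in\mathbb Z^M,\ |l_a|\le m_a}c_{\boldsymbol l}\,e^{2i\boldsymbol l\cdot\boldsymbol\phi}.$$
Parseval's identity gives $\mathrm{Var}\,C=\sum_{\boldsymbol l\ne0}|c_{\boldsymbol l}|^2$ and $\mathrm{Var}\,\partial_aC=4\sum_{\boldsymbol l}l_a^2|c_{\boldsymbol l}|^2$. Hence
$$\mathrm{Var}\,\partial_aC\le4m_a^2\,\mathrm{Var}\,C,\qquad\sum_a\mathrm{Var}\,\partial_aC\ge4\,\mathrm{Var}\,C . \tag{C1}$$

For any parameter distribution,
$$\mathrm{Var}\,C=\langle H_0,\Sigma H_0\rangle\le h\|\Sigma\|_\infty\le h\Big(\frac pN+\eta_q\Big). \tag{C2}$$
This proves Eq. (16). The first inequality in Eq. (C2) is an equality when $H$ is a top eigenvector of $\Sigma$. Since $\mathrm{Tr}\,\Sigma\le1$, we also have
$$\eta_q\le\|\Sigma\|_q\le\|\Sigma\|_\infty^{1-1/q}. \tag{C3}$$
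Together with Eq. (C1), these facts prove Eq. (17).

For equality in Eq. (16), repeat the gate $e^{-i\phi Z_1}$ a total of $m$ times, with $\rho=(\mathbb 1+X_1)/d$ and $H=X_1$. At $q=\infty$ both sides equal $2m^2$. ∎

## Appendix D: Proof of Theorem 4

Write $\Sigma_\sigma=K_\sigma^{-1/2}\Sigma K_\sigma^{-1/2}$. Since $\langle H,K_\sigma H\rangle=\mathrm{Tr}[\sigma H^2]$,
$$\|\Sigma_\sigma\|_\infty=\max_{H\ne0}\frac{\mathrm{Var}\,C}{\mathrm{Tr}[\sigma H^2]} . \tag{D1}$$
As $\mathrm{Tr}[\sigma H^2]\le\|H\|_\infty^2$, we obtain $\Gamma\le\chi_\infty\le\chi_q$.

For the reverse direction we may assume $\Gamma>0$. We claim that some density matrix $\sigma_*$ satisfies
$$\mathrm{Var}\,C\le4\Gamma\,\mathrm{Tr}[\sigma_*H^2]\quad\text{for all Hermitian }H. \tag{D2}$$
This is a case of the noncommutative little Grothendieck inequality. We include the argument, which is due to Pisier and Haagerup [18, 19].

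For a complex matrix $F$, let $u(F)=\mathrm{Tr}[F(U\rho U^\dagger-\mathbb E\,U\rho U^\dagger)]$, viewed as an element of $L^2$ of the parameters. The real and imaginary parts of $u(F)$ come from the Hermitian matrices $(F+F^\dagger)/2$ and $(F-F^\dagger)/2i$. Therefore
$$\kappa:=\max_{\|F\|_\infty\le1}\|u(F)\|^2\le2\Gamma .$$
By convexity the maximum is attained at an extreme point of the unit ball, that is, at a unitary $W$. The linear functional $\omega(F)=\mathbb E[\overline{u(W)}\,u(WF)]/\kappa$ has norm one and satisfies $\omega(\mathbb 1)=1$. It is therefore a state.

For Hermitian $A$, the function $t\mapsto\|u(We^{itA})\|^2$ is maximal at $t=0$. Its $t^2$ coefficient is thus nonpositive, which gives
$$\|u(WA)\|^2\le\kappa\,\omega(A^2).$$
Write $W^\dagger H=A+iB$ with $A$ and $B$ Hermitian. Then
$$\mathrm{Var}\,C=\|u(H)\|^2\le2\kappa\,\omega(A^2+B^2)=\kappa\,\omega(H^2+W^\dagger H^2W).$$
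This proves Eq. (D2), with $\mathrm{Tr}[\sigma_*F]=\frac12\omega(F+W^\dagger FW)$.

Now take $\sigma=(1-t)\sigma_*+t\mathbb 1/d$ with $0<t<1$. By Eqs. (D1) and (D2), $\|\Sigma_\sigma\|_\infty\le4\Gamma/(1-t)$. Letting $t\to0$ gives $\chi_\infty\le4\Gamma$.

For $t=1/2$ we have $K_\sigma\succeq1/(2d)$, so $\mathrm{Tr}\,\Sigma_\sigma\le2d$. Hence $\|\Sigma_\sigma\|_q^q\le2d\,(8\Gamma)^{q-1}$, which completes the proof of Eq. (19). The two statements about gradients follow from Eqs. (19) and (C1). ∎

## Appendix E: Proof of Theorem 5

We need a replacement for Eq. (C1) that does not use periodicity.

**Lemma.** *Suppose $\|H\|_\infty\le1$ and $\mathrm{Var}\,C\le v$, where $0<v\le1$. Put $w=2r_a\sum_{j:a(j)=a}\|V_j\|_\infty$ and $\ell=\lceil2ew+\log_2(2/v)\rceil$. Then $\mathbb E(\partial_aC)^2\le25\,\ell^4v/r_a^2$.*

*Proof.* Let $L_j$ be the Legendre polynomials, orthonormal for the uniform probability measure on $[-1,1]$. They satisfy $\|L_j'\|^2=j(j+1)(2j+1)/2$, and these numbers sum over $j\le\ell$ to $\ell(\ell+1)^2(\ell+2)/4\le3\ell^4$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $\ell$ obeys the Markov-type inequality $\|P'\|\le\sqrt3\,\ell^2\|P\|$.

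Fix the other parameters, and let $f(t)$ be $C-\mathbb EC$ with the range of $\phi_a$ rescaled to $t\in[-1,1]$. The Leibniz rule gives $|f^{(j)}|\le w^j$ for $j\ge1$. Let $P$ be the Taylor polynomial of $f$ of degree $\ell$ at $0$. Since $w\le\ell$ and $w^\ell/\ell!\le(ew/\ell)^\ell\le2^{-\ell}\le v$, we have $|f-P|\le v$ and $|f'-P'|\le\ell v$.

Taking $L^2$ norms over all parameters gives
$$r_a\|\partial_aC\|=\|f'\|\le\sqrt3\,\ell^2(\sqrt v+v)+\ell v\le5\ell^2\sqrt v .$$
This proves the lemma. ∎

Suppose $\mathrm{Var}\,C\le2^{-cn}$ throughout either class of observables. Apply the lemma to $H/\sqrt d$, which has operator norm at most one, with $v=2^{-cn}/d$. Then $\ell$ is polynomial in $n$, and so $\mathbb E\|\nabla C\|^2\le\mathrm{poly}(n)\,2^{-cn}$.

Conversely, the Poincaré inequality on a box states that
$$\mathrm{Var}\,C\le\sum_a(2r_a/\pi)^2\,\mathbb E(\partial_aC)^2 .$$
Hence a barren plateau for either class is equivalent to exponential decay of the largest cost variance in that class.

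For the first class, this largest variance is $d\|\Sigma\|_\infty$. Eqs. (C2) and (C3) give
$$d\|\Sigma\|_\infty\le\frac1{d+1}+d\eta_q,\qquad d\eta_q\le d^{1/q}\big(d\|\Sigma\|_\infty\big)^{1-1/q}.$$
The first inequality proves sufficiency. If $d\|\Sigma\|_\infty\le2^{-cn}$, the second shows that $d\eta_q$ decays exponentially for every fixed $q>1+1/c$. This proves part 1.

For the second class, the largest variance is $\Gamma$. The same argument with Eq. (19) proves part 2. ∎

## Appendix F: Proof of Theorem 6

For $z\in\mathbb F_2^n$, let $S_z=\{j:g_j\cdot z=1\}$, and let $r(z)$ be the rank of $\{g_j:j\in S_z\}$. This rank is known to govern the variance of the observable $Z^z$ in commuting circuits [20]. We need the full spectrum of $\Sigma$, which we derive directly.

**The spectrum.** By a union bound over $z\neq0$, the $g_j$ span $\mathbb F_2^n$ except with probability at most $2^{n-D}$. Assume that they do. The sets $S_z$ are then distinct, and nonempty for $z\ne0$.

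We have $\rho=d^{-1}\sum_zZ^z$. Writing $g_I=\sum_{j\in I}g_j$,
$$UZ^zU^\dagger=\sum_{I\subseteq S_z}\Big(\prod_{j\in I}\sin2\theta_j\prod_{j\in S_z\setminus I}\cos2\theta_j\Big)(-i)^{|I|}X^{g_I}Z^z .$$
Each operator $(-i)^{|I|}X^{g_I}Z^z$ is a Hermitian Pauli string up to sign, because $g_I\cdot z\equiv|I|\pmod2$. The trigonometric monomials for distinct pairs $(z,I)$ are orthogonal. For $z\ne0$ they have mean zero and mean square $2^{-|S_z|}$.

For fixed $z$, each of the $2^{r(z)}$ possible values of $g_I$ arises from $2^{|S_z|-r(z)}$ sets $I$. Hence $d\Sigma$ is diagonal in the Pauli basis, and each $z\ne0$ contributes the eigenvalue $2^{-r(z)}$ with multiplicity $2^{r(z)}$. All other eigenvalues vanish. With $t=2^{1-q}$,
$$\big(d\|\Sigma\|_q\big)^q=\sum_{z\ne0}t^{r(z)}. \tag{F1}$$

**Part 1.** Since $r(z)\le|S_z|$,
$$\sum_zt^{r(z)}\ge\sum_z\prod_{j=1}^D\Big(\frac{1+t}2+\frac{1-t}2(-1)^{g_j\cdot z}\Big)\ge2^n\Big(\frac{1+t}2\Big)^D=2^{n-D/\gamma_q}.$$
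The second inequality follows by expanding the product, because every character has a nonnegative sum over $z$. The term $z=0$ contributes $1$. For $\gamma<\gamma_q$, the right side of Eq. (F1) is therefore exponentially large. By Eq. (9), so is $d\eta_q$.

**Part 2.** Here we average over the $g_j$ without conditioning on their span. Fix $z\ne0$, let $b=\lceil\log_2n\rceil$, and reveal the strings one at a time. Suppose the strings with $g_j\cdot z=1$ seen so far have rank at most $n-b$. The next string then raises this rank with probability at least $\frac12-2^{-b}\ge\frac12-\frac1n$.

Thus $r(z)$ stochastically dominates $\min\{n-b,\ \mathrm{Bin}(D,\frac12-\frac1n)\}$, and
$$\mathbb E\,t^{r(z)}\le t^{n-b}+\Big(\frac{1+t}2+\frac1n\Big)^D .$$
Since $D=O(n)$, summing over $z$ gives
$$\mathbb E\sum_{z\ne0}t^{r(z)}\le(2n)^{q-1}(2t)^n+O\big(2^{n-D/\gamma_q}\big).$$
Both terms decay exponentially when $q>2$ and $\gamma>\gamma_q$. By Markov's inequality, the sum is exponentially small except with exponentially small probability. On the event that the strings also span $\mathbb F_2^n$, Eqs. (F1) and (9) give the claim.

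**Part 3.** For $k=D$ we have $U_R=U$ and $U_L=\mathbb 1$. Part 1 with $q=2$ gives $d\varepsilon_R\ge d\eta_2\ge2^{\Omega(n)}$. For a non-identity Pauli observable, $\|H\|_2^2=d$ and $\varepsilon_L=d\sqrt{1-1/N}$. The three right-hand sides in Eq. (10) are at least $4d\varepsilon_R$, $4\varepsilon_L$ and $4\varepsilon_R\varepsilon_L$, respectively, and each of these is at least $2^{\Omega(n)}$. ∎
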